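\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the dependence formula for high and low extremes\\ driven by stable innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear space-time model with heavy-tailed forcing, one large innovation can produce extremes at several places and times. Yoo, Zhang, Wikle and Opitz quantified this effect for stable innovations with a common tail index, obtaining the tail dependence coefficient in each of the four quadrants as a sum of minima. Their derivation passes through multivariate regular variation and an angular measure. Here, we prove the theorem with one family of disjoint events and one application of bounded convergence. The events lie inside the marginal exceedance events and asymptotically use up all of their probability, so no separate upper estimate is needed. The proof involves no truncation level and no auxiliary lemma, and it takes from the literature only textbook properties of univariate stable laws. It allows weights of either sign and arbitrary skewness, and it extends to unequal tail indices and Gaussian measurement error.
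\end{abstract}

\section{Introduction}\label{sec:intro}

Environmental extremes at different sites often have a common cause. The dynamic spatio-temporal model of \citet{yoo2025} describes this through innovations that switch between Gaussian and heavier-tailed regimes. Given the regimes, any two observations are linear combinations of the same independent variables. The main theoretical result of that paper, its Theorem~4.1, gives the upper, lower and opposite-tail dependence coefficients of such a pair when the innovations are stable with a common index.

Formulas of this kind are usually derived from a multivariate limit theorem. \citet{yoo2025} start from the angular measure in Corollary~1 of \citet{cooley2019}, which rests on closure properties of multivariate regular variation. They adapt it to signed weights and unequal scales, expand the marginal quantiles, and then treat the quadrants in turn. The formula can also be read off from the general theorem on joint tails of stable vectors \citep[Section~4.4]{st1994}. In both cases, the bivariate part of the work is done by the theorem being quoted.

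A more elementary approach uses the principle of a single big jump \citep[Section~VIII.8]{feller1971}. For the joint tails of linear combinations, see \citet{devries2005} and \citet{geluk2006}, and for the one-factor case see \citet{malevergne2002}. The closest work in spirit is that of \citet{gnecco2021}, who use the tail equivalence of sums and maxima \citep[Section~A3]{embrechts1997} to compute a different bivariate coefficient, also with signed weights. The usual direct argument has two halves. The lower bound exhibits events on which one summand is large. The upper bound introduces a truncation level and shows that all other configurations are negligible.

We show that the first half suffices. By definition, the marginal events in a tail dependence coefficient have a known probability $p$. We place disjoint big-jump events inside them and find that these already have total probability $p+o(p)$, which leaves no room for anything else. Bounding the tail of a sum from below by disjoint big-jump events is a classical idea \citep[see, e.g.,][]{foss2009}, and we claim neither that idea nor the formula. What we add is the arrangement of the proof, in which each innovation is compared with the total size of the others. This makes the required inclusions and disjointness exact, and it removes the truncation level.

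The contribution is as follows. First, we give a short and complete proof of Theorem~4.1 of \citet{yoo2025}, including totally skewed innovations whenever the formula is defined. Second, we deduce their companion result on unequal tail indices, with a correction that is needed for negative weights.

Section~\ref{sec:background} records the facts about stable laws that we use, and Section~\ref{sec:model} describes the model. Section~\ref{sec:theory} states the results and gives examples. Section~\ref{sec:discussion} compares the proof with the earlier approaches. The proofs are in Appendix~\ref{app:proofs}.

\section{Background on stable innovation distributions}\label{sec:background}

Let $\lambda\in(0,2]$, $\kappa\in[-1,1]$, $\nu>0$ and $\delta\in\mathbb{R}$. We write $w\sim\mathcal{S}(\lambda,\kappa,\nu,\delta)$ if, for $\theta\neq0$,
\[
\E e^{\mathrm{i}\theta w}=\exp\left[-\nu^\lambda|\theta|^\lambda\{1-\mathrm{i}\kappa\sign(\theta)\tan(\pi\lambda/2)\}+\mathrm{i}\delta\theta\right],
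\]
where $\tan(\pi\lambda/2)$ is replaced by $-(2/\pi)\log|\theta|$ when $\lambda=1$. The convention for the location $\delta$ plays no role below. The case $\lambda=2$ is Gaussian. The characteristic function is integrable, so every such law has a density.

We need two standard facts \citep[Properties~1.2.1, 1.2.3 and 1.2.15]{st1994}. The first is obtained by multiplying characteristic functions, and the second is the univariate tail formula.

\begin{description}
\item[(S1)] Let $w_j\sim\mathcal{S}(\lambda,\kappa_j,\nu_j,\delta_j)$ be finitely many independent variables, and let $\psi_j$ be real numbers, not all zero. Then $\sum_j\psi_jw_j\sim\mathcal{S}(\lambda,\kappa,\nu,\delta)$ for some $\delta$, where
\[
\nu^\lambda=\sum_j|\psi_j|^\lambda\nu_j^\lambda,\qquad
\nu^\lambda\kappa=\sum_j|\psi_j|^\lambda\nu_j^\lambda\sign(\psi_j)\kappa_j .
\]
\item[(S2)] If $w\sim\mathcal{S}(\lambda,\kappa,\nu,\delta)$ with $\lambda<2$, then $x^\lambda\Pr(w>x)\to c_\lambda\nu^\lambda(1+\kappa)$ as $x\to\infty$, where $c_\lambda=\Gamma(\lambda)\sin(\pi\lambda/2)/\pi>0$.
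\end{description}

\section{The dynamic model and its additive structure}\label{sec:model}

In the model of \citet{yoo2025}, the observations $\bm Y_t$ and the basis coefficients $\bm\alpha_t$ satisfy
\[
\bm Y_t=\bm\Phi\bm\alpha_t+\bm\epsilon_t,\qquad
\bm\alpha_t=\bm M\bm\alpha_{t-1}+\bm\omega_t,\qquad
\bm\alpha_0=\bm\omega_0,
\]
where $\bm\Phi$ and $\bm M$ are fixed matrices and $\bm\epsilon_t$ is independent Gaussian white noise. We consider the stable version of the model and condition on the regime labels. The components of all the $\bm\omega_t$ are then independent, and each is stable or Gaussian. Since $\bm\alpha_t=\sum_{l=0}^t\bm M^{t-l}\bm\omega_l$, the values at any two space-time points take the form
\begin{equation}\label{eq:additive}
X_i=\sum_{j=1}^J\psi_{ij}w_j,\qquad i=1,2,
\end{equation}
with independent $w_1,\ldots,w_J$ and real weights $\psi_{ij}$. As in equation~(8) of \citet{yoo2025}, we first leave out the measurement errors. They can be restored as additional Gaussian variables $w_j$, and Theorem~\ref{thm:general} covers that case. We assume throughout that each $X_i$ has a nonzero weight, so that its distribution function $F_i$ is continuous.

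\section{Theoretical results}\label{sec:theory}

Fix a quadrant $A\in\{UU,UL,LU,LL\}$ and let $p\in(0,1)$. If the $i$th letter of $A$ is $U$, put $s_i=1$ and $E_i=\{F_i(X_i)>1-p\}$. If it is $L$, put $s_i=-1$ and $E_i=\{F_i(X_i)<p\}$. In both cases $\Pr(E_i)=p$. The tail dependence coefficient in quadrant $A$ is
\[
\chi_{12}^A=\lim_{p\downarrow0}\frac{\Pr(E_1\cap E_2)}{p}.
\]

\subsection{Innovations with a common tail index}

For $w_j\sim\mathcal{S}(\lambda,\kappa_j,\nu_j,\delta_j)$, define $\varphi_{ij}^A=s_i\sign(\psi_{ij})$ and
\begin{equation}\label{eq:weights}
b_{ij}^A=|\psi_{ij}|^\lambda\nu_j^\lambda(1+\varphi_{ij}^A\kappa_j),\qquad
D_i^A=\sum_{j=1}^Jb_{ij}^A,\qquad
J_A=\{j:s_1s_2\psi_{1j}\psi_{2j}>0\}.
\end{equation}
Thus $J_A$ consists of the indices with $\psi_{1j}\psi_{2j}>0$ for $A\in\{UU,LL\}$, and of those with $\psi_{1j}\psi_{2j}<0$ for $A\in\{UL,LU\}$.

\begin{theorem}[Tail dependence under a common index; \citealp{yoo2025}, Theorem~4.1]\label{thm:main}
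Let the variables $w_j\sim\mathcal{S}(\lambda,\kappa_j,\nu_j,\delta_j)$ in \eqref{eq:additive} be independent, with $0<\lambda<2$. For each quadrant $A$ with $D_1^A,D_2^A>0$, the limit $\chi_{12}^A$ exists and
\begin{equation}\label{eq:chi}
\chi_{12}^A=\sum_{j\in J_A}\min\left\{\frac{b_{1j}^A}{D_1^A},\frac{b_{2j}^A}{D_2^A}\right\}.
\end{equation}
In particular, $\chi_{12}^{UL}$ or $\chi_{12}^{LU}$ can be positive only if some weight is negative.
\end{theorem}

The condition $D_1^A,D_2^A>0$ says only that \eqref{eq:chi} is defined. It holds automatically when all $|\kappa_j|<1$, that is, when the innovations are regularly varying in both tails.

The proof, in Appendix~\ref{app:same}, follows the natural reading of the formula. Innovation $j$ accounts for a share $b_{ij}^A/D_i^A$ of the event $E_i$, and these shares add up to one. Shares belonging to different innovations do not meet. The two shares belonging to the same innovation are nested if $j\in J_A$ and disjoint otherwise.

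\subsection{Innovations with different tail indices}

Now let $w_j\sim\mathcal{S}(\lambda_j,\kappa_j,\nu_j,\delta_j)$ with $\lambda_j\in(0,2]$, so that Gaussian terms are allowed. Discard every $j$ with $\psi_{1j}=\psi_{2j}=0$, and set
\[
\lambda=\min_j\lambda_j,\qquad \mathcal{T}=\{j:\lambda_j=\lambda\}.
\]
Define $b_{ij}^A$ by \eqref{eq:weights} for $j\in\mathcal{T}$, put $b_{ij}^A=0$ for $j\notin\mathcal{T}$, and again let $D_i^A=\sum_jb_{ij}^A$.

\begin{theorem}[Tail dependence under unequal indices]\label{thm:general}
Suppose that the $w_j$ are independent and that $\lambda<2$.
\begin{enumerate}
\item[(i)] If $D_1^A,D_2^A>0$, then \eqref{eq:chi} holds.
\item[(ii)] If $D_1^A>0$ and $\psi_{2j}=0$ for all $j\in\mathcal{T}$, then $\chi_{12}^A=0$. The same is true with $X_1$ and $X_2$ interchanged.
\end{enumerate}
\end{theorem}

These cases are exhaustive when $|\kappa_j|<1$ for all $j\in\mathcal{T}$. Part~(i) corresponds to Theorem~4.2 of \citet{yoo2025}, and it shows that Gaussian measurement error leaves \eqref{eq:chi} unchanged.

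\subsection{Examples}

Consider one basis coefficient with $\alpha_t=m\alpha_{t-1}+\omega_t$, where $0<|m|<1$ and the innovations are independent copies of a symmetric stable variable with index $\lambda<2$. Take $X_1=\alpha_t$ and $X_2=\alpha_{t+h}$ with $h\geq1$, and put $\rho=|m|^\lambda$. Each shared innovation has $b_{2j}^A=\rho^hb_{1j}^A$, and $D_2^A\geq D_1^A$. The second term of each minimum in \eqref{eq:chi} is therefore the smaller one. If $m^h>0$, we obtain
\[
\chi_{12}^{UU}=\chi_{12}^{LL}=\rho^h\,\frac{1-\rho^{t+1}}{1-\rho^{t+h+1}},\qquad
\chi_{12}^{UL}=\chi_{12}^{LU}=0 .
\]
If $m^h<0$, the same-tail and opposite-tail values are exchanged.

Our set $\mathcal{T}$ differs from the one in \citet{yoo2025}, which keeps an index only if $\max_i\psi_{ij}>0$. That restriction must be dropped when weights can be negative. For instance, let $w_1,w_2$ be standard Cauchy and $w_3$ Gaussian, all independent, and take $X_1=w_1-w_2+w_3$ and $X_2=w_1$. Theorem~\ref{thm:general} gives $\chi_{12}^{UU}=1/2$, whereas keeping only $j=1$ would give $1$.

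\section{Discussion and conclusion}\label{sec:discussion}

Theorem~\ref{thm:main} follows from the marginal tails by a count of probability mass. In contrast with the proofs through angular or spectral measures, no multivariate limit theorem is quoted or proved. Facts (S1) and (S2) serve only to identify the marginal tails, as they also do in \citet{yoo2025}.

The proof is also shorter than the usual direct argument. That argument needs the same marginal tails. In addition, it chooses a level $y$ that is small relative to the quantiles yet satisfies $y^{-2\lambda}=o(p)$. It then separates the cases in which none, one or several innovations exceed $y$ in modulus, and matches an upper bound to a lower bound. Here there is no level to choose and there are no cases to estimate. The identity $\sum_jb_{ij}^A/D_i^A=1$ disposes of all exceptional configurations at once.

The method applies to any independent innovations for which the margins are continuous and the marginal relation \eqref{eq:shares} below holds. That relation requires a fixed shift of the threshold to have no effect in the limit, which fails for exponential tails. We do not address the exponential-tailed and long-lag statements in Theorems~4.3 and 4.4 of \citet{yoo2025}.

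\appendix

\section{Proofs for linear combinations of stable innovations}\label{app:proofs}

\subsection{A common tail index}\label{app:same}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $\psi_{ij}$ by $s_i\psi_{ij}$ turns quadrant $A$ into $UU$ and preserves the events $E_i$ and the quantities in \eqref{eq:weights}. We therefore take $A=UU$, drop the superscript, and write $a_{ij}=b_{ij}/D_i$. By (S1) and (S2), as $x\to\infty$,
\begin{equation}\label{eq:margins}
x^\lambda\Pr(\psi_{ij}w_j>x)\to c_\lambda b_{ij},\qquad
x^\lambda\Pr(X_i>x)\to c_\lambda D_i>0 .
\end{equation}
Choose $q_i$ with $\Pr(X_i>q_i)=p$, so that $E_i=\{X_i>q_i\}$ up to a null set, which we ignore. As $p\downarrow0$ we have $q_i\to\infty$, so we may assume $q_i>0$. For each fixed $r\geq0$, \eqref{eq:margins} gives
\begin{equation}\label{eq:shares}
g_{ij}(r):=\frac{\Pr(\psi_{ij}w_j>q_i+r)}{p}\longrightarrow a_{ij},
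\qquad\text{where }\sum_ja_{ij}=1 .
\end{equation}

Now define
\[
R_j=\sum_{k\neq j}\bigl(|\psi_{1k}|+|\psi_{2k}|\bigr)|w_k|,\qquad
B_{ij}=\{\psi_{ij}w_j>q_i+R_j\}.
\]
Then $B_{ij}\subset E_i$, because $X_i\geq\psi_{ij}w_j-R_j$. Moreover, $B_{ij}$ and $B_{i'k}$ are disjoint whenever $j\neq k$, since on their intersection
\[
\psi_{ij}w_j>R_j\geq\psi_{i'k}w_k>R_k\geq\psi_{ij}w_j .
\]

The variable $R_j$ is finite and independent of $w_j$. Given $R_j$, the events $B_{1j}$ and $B_{2j}$ confine $w_j$ to nested half-lines if $\psi_{1j}\psi_{2j}>0$, and they are incompatible otherwise. Since $0\leq g_{ij}(R_j)\leq g_{ij}(0)=O(1)$, bounded convergence yields
\begin{align*}
\Pr(B_{ij})/p&=\E\,g_{ij}(R_j)\longrightarrow a_{ij},\\
\Pr(B_{1j}\cap B_{2j})/p&=\mathbf{1}_{\{j\in J_{UU}\}}\,\E\min_i g_{ij}(R_j)\longrightarrow\mathbf{1}_{\{j\in J_{UU}\}}\min_i a_{ij}.
\end{align*}
By the first limit, the disjoint union $B_i=\bigcup_jB_{ij}$ has probability $p+o(p)$. It lies in $E_i$, which has probability $p$, so $\Pr(E_i\setminus B_i)=o(p)$. Hence
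\[
\Pr(E_1\cap E_2)=\Pr(B_1\cap B_2)+o(p)=\sum_j\Pr(B_{1j}\cap B_{2j})+o(p),
\]
and the second limit gives \eqref{eq:chi}. Finally, $J_{UL}$ and $J_{LU}$ are empty if no weight is negative.
\end{proof}

\subsection{Different tail indices}\label{app:different}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
As before, take $A=UU$. We first check \eqref{eq:margins} for each $i$ with $D_i>0$. For $j\notin\mathcal{T}$ we have $\Pr(|\psi_{ij}w_j|>x)=o(x^{-\lambda})$. This follows from (S2) applied to $\pm w_j$ if $\lambda_j<2$, and from Chebyshev's inequality if $\lambda_j=2$. The first limit in \eqref{eq:margins} thus holds for every $j$.

Write $X_i=X_i'+X_i''$, where $X_i'$ is the sum over $j\in\mathcal{T}$. A union bound gives $\Pr(|X_i''|>x)=o(x^{-\lambda})$, while (S1) and (S2) give $x^\lambda\Pr(X_i'>x)\to c_\lambda D_i$. For $0<\varepsilon<1$,
\[
\Pr\{X_i'>(1+\varepsilon)x\}-\Pr(|X_i''|>\varepsilon x)
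\leq\Pr(X_i>x)
\leq\Pr\{X_i'>(1-\varepsilon)x\}+\Pr(|X_i''|>\varepsilon x).
\]
Multiplying by $x^\lambda$ and letting $x\to\infty$, then $\varepsilon\downarrow0$, proves the second limit in \eqref{eq:margins}.

After \eqref{eq:margins}, the proof of Theorem~\ref{thm:main} uses only the independence of the $w_j$ and the continuity of the $F_i$. This proves (i).

In case (ii), that proof applied to $i=1$ alone gives $\Pr(E_1\setminus B_1)=o(p)$, and $\Pr(B_{1j})=o(p)$ for $j\notin\mathcal{T}$. For $j\in\mathcal{T}$, the event $B_{1j}$ lies in $\{\psi_{1j}w_j>q_1\}$. The latter has probability $O(p)$ and is independent of $E_2$, because $\psi_{2j}=0$. Therefore $\Pr(E_1\cap E_2)\leq o(p)+O(p^2)$, and $\chi_{12}^A=0$.
\end{proof}

\end{document}
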